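# Exact Asymptotic Minimax Risk for Smooth Nonatomic Models over Shrinking Hellinger Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-parameter model is fitted to $n$ independent observations whose common distribution lies within Hellinger distance $\varepsilon_n$ of the model. Beran (1980) found the asymptotic minimax risk of the fitted distribution over compact sets of perturbations of order $n^{-1/2}$. We find it over full neighborhoods whose known radius tends to zero at that rate or arbitrarily more slowly. The model is assumed to have no atoms, a homeomorphic parametrization, and a nonsingular, locally Lipschitz derivative in quadratic mean. The loss may be any continuous, increasing, polynomially bounded function of the normalized excess squared distance, and estimators may be randomized. For squared Hellinger distance itself, the local minimax risk is
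$$\varepsilon_n^2+(1+o(1))\{k/(4n)+\omega^2(\varepsilon_n)\},$$
where $\omega$ is given by a variational problem involving only the distribution of the score. In the normal location model, $\omega^2(\varepsilon)\sim\varepsilon^4\log(1/\varepsilon)$. In the normal model with unknown mean and variance, once $\omega^2$ dominates, every estimator that is root-$n$ consistent at the model has asymptotically at least four times the minimax excess risk.

*AMS subject classification.* Primary 62F35; secondary 62C20, 62F12.

*Key words and phrases.* Robust estimation, Hellinger neighborhoods, asymptotic minimax bounds, excess risk, Chebyshev radius.

## 1. Introduction

Beran (1980) proposed judging a parameter estimate $T_n$ by the Hellinger distance between the fitted and the actual distribution of the sample. His main theorem bounds the local minimax risk from below by
$$K_0(b)=E\,w\big[2-2\exp(-|Z|^2/8-b^2/2)\big].\tag{1.1}$$
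Here $w$ is the loss function, $Z$ is standard normal in $R^k$, and $bn^{-1/2}$ is the largest distance from the model allowed. The perturbations range over a compact set of directions, and classically efficient estimators attain (1.1) when $w$ is bounded. He left larger neighborhoods for further investigation.

Later work has followed two lines. The first keeps the radius $n^{-1/2}$ and obtains exact constants over full balls; see Beran (1981), Millar (1981), Rieder (1994), and Kitamura, Otsu and Evdokimov (2013). The second allows any radius $\varepsilon$ but gives up the constants. Estimators built from robust tests have expected squared Hellinger loss at most $C(\varepsilon^2+k/n)$, sometimes up to a logarithm, with $C>1$; see Birgé (2006), Baraud, Birgé and Sart (2017), and Baraud and Birgé (2018). For general models a factor larger than one cannot be avoided. This was shown by Bousquet, Kane and Moran (2019) for total variation and by Modak, Balakrishnan and Suresh (2025) for Hellinger distance.

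This paper obtains exact constants for every vanishing radius of order at least $n^{-1/2}$, in smooth models without atoms. Theorem 1 is a lower bound which reduces to (1.1) at Beran's radius and in general contains an additional term. Theorem 2 shows that the bound is attained, for unbounded losses as well. No tail condition on the score is imposed beyond the smoothness of the model. To our knowledge, the additional term and its attainability are new. The price is more regularity than Beran required, and an estimator which uses the radius.

The additional term arises as follows. Part of a distribution can be replaced by a great many small atoms without visibly changing the law of the sample, and those atoms contribute nothing to the affinity with the model. The data therefore determine only a set of possible best-fitting parameters. The task is to find the least favorable such set, and to show that this set and the usual normal error are the only costs.

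Several of the tools are borrowed. Undetectable random perturbations underlie the lower bounds of Bousquet et al. and Modak et al. Measuring ambiguity by a Chebyshev radius comes from optimal recovery (Micchelli and Rivlin (1977)). Local asymptotic decision theory for set-identified parameters is studied by Song (2014) and by Montiel Olea, Qiu and Stoye (2026). One-step estimation with a truncated score appears in Beran (1981).

## 2. The main results

We use the Hilbert space of square roots of measures on $(\mathscr X,\mathscr A)$, as in Beran (1980). For a finite measure $M$, write $M^{1/2}$ for its square root, $|M|$ for its mass, and $Mf=\int f\,dM$. Let $v_\theta=P_\theta^{1/2}$. For a probability $P$ and a subprobability $M$, put
$$d^2(P,M)=2-2\langle P^{1/2},M^{1/2}\rangle,\qquad \Delta(M)=\inf_{\phi\in\Theta}d(P_\phi,M),$$
$$L(\phi,M)=d^2(P_\phi,M)-\Delta^2(M).\tag{2.1}$$
For a probability $Q$, $d(P,Q)$ is the Hellinger distance, and $L(\phi,Q)$ is the excess loss of $P_\phi$ over the best fit.

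*Assumption 1.* $\Theta$ is open in $R^k$, and $\theta\mapsto v_\theta$ is a homeomorphism onto its image. This map is Fréchet differentiable, its derivative $\eta_\theta v_\theta$ is locally Lipschitz, and $I(\theta)=4P_\theta\eta_\theta\eta_\theta'$ is nonsingular.

*Assumption 2.* Points of $\mathscr X$ are measurable and have probability zero under every $P_\theta$.

*Assumption 3.* $\varepsilon_n\to0$ and $\liminf n\varepsilon_n^2>0$.

*Assumption 4.* The function $u:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and bounded by a polynomial.

Let $\Gamma_\theta=\frac12I^{1/2}(\theta)$ and $s_\theta=\Gamma_\theta^{-1}\eta_\theta$. Thus $s_\theta$ is the score, standardized to have mean zero and covariance $I_k$. Put $e_\theta=s_\theta v_\theta$ and $y_\theta(M)=\langle e_\theta,M^{1/2}\rangle\in R^k$. For a probability $G$, define
$$B_\theta(G,\varepsilon)=\{y_\theta(M):M\le G,\ d(P_\theta,M)\le\varepsilon\}.\tag{2.2}$$
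If $g^2$, with $g\ge0$, is the density of the $P_\theta$-continuous part of $G$, then
$$B_\theta(G,\varepsilon)=\{P_\theta(s_\theta f):0\le f\le g,\ P_\theta f\ge1-\varepsilon^2/2\}.\tag{2.3}$$
Suprema over $G$ are taken over those $G$ for which this set is nonempty. Let $\operatorname{rad}B$ be the radius of the smallest closed ball containing $B$, and set
$$\omega_\theta(\varepsilon)=\sup_G\operatorname{rad}B_\theta(G,\varepsilon),\qquad \sigma_n^2(\theta)=\frac{k}{4n}+\omega_\theta^2(\varepsilon_n).\tag{2.4}$$

Estimators take values in $\Theta$ and may be randomized. The risk and the neighborhoods are
$$R_n(T,Q;\theta)=E_{Q^n}\,u\big[L(T,Q)/\sigma_n^2(\theta)\big],$$
$$N_n(\theta,c)=\{Q:\Delta(Q)\le\varepsilon_n,\ L(\theta,Q)\le c\,\sigma_n^2(\theta)\}.\tag{2.5}$$
The second condition in (2.5) only localizes the best fit near $\theta$. The probability $Q$ is otherwise arbitrary. Let $N_n^\circ(\theta,c)$ be the subset on which $\Delta(Q)=\varepsilon_n$. On this subset the loss is a fixed increasing function of $d(P_T,Q)$, as in Beran's formulation.

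The quantity that replaces (1.1) is
$$K_n(\theta)=\sup_G\Phi_n\big(B_\theta(G,\varepsilon_n),\sigma_n(\theta)\big),\tag{2.6}$$
where
$$\Phi_n(B,\sigma)=\sup_\pi\inf_{a\in R^k}\int E\,u\Big[\sigma^{-2}\Big|a-b+\frac{Z}{2\sqrt n}\Big|^2\Big]\,\pi(db)$$
and $\pi$ ranges over the finitely supported probabilities on $B$. All statements in this section are proved in Section 4.

**THEOREM 1.** *Under Assumptions 1 to 4, for every compact $\Theta_0\subset\Theta$,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\inf_{\theta\in\Theta_0}\Big[\inf_{T}\sup_{Q\in N_n^\circ(\theta,c)}R_n(T,Q;\theta)-K_n(\theta)\Big]\ge0.\tag{2.7}$$

**THEOREM 2.** *Under Assumptions 1, 3 and 4, for every compact $\Theta_0\subset\Theta$ there are estimators $T_n$, depending on $\Theta_0$, $\varepsilon_n$ and $u$, such that for every $c\ge0$,*
$$\limsup_{n\to\infty}\sup_{\theta\in\Theta_0}\Big[\sup_{Q\in N_n(\theta,c)}R_n(T_n,Q;\theta)-K_n(\theta)\Big]\le0.\tag{2.8}$$
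*If $u$ is convex, $T_n$ can be taken nonrandomized.*

For $u(x)=x$ one has $K_n(\theta)=1$, which gives the expansion announced in the abstract.

**COROLLARY 1.** *Suppose Assumptions 1 to 3 hold, and let $\Theta_0\subset\Theta$ be a closed ball of positive radius. Let $N_n$ consist of all $Q$ within distance $\varepsilon_n$ of the model which have a best-fitting parameter in $\Theta_0$. Then*
$$\inf_T\sup_{Q\in N_n}E_{Q^n}d^2(P_T,Q)=\varepsilon_n^2+(1+o(1))\Big\{\frac k{4n}+\sup_{\theta\in\Theta_0}\omega_\theta^2(\varepsilon_n)\Big\}.\tag{2.9}$$
*The minimax value of $E_{Q^n}L(T,Q)$ is given by the same expression without the term $\varepsilon_n^2$.*

Since $\varepsilon_n$ may vanish arbitrarily slowly, the factor $1+o(1)$ is close to one for all large $n$ and all radii between $n^{-1/2}$ and a small constant. At the lower end of this range, Beran's constant reappears.

**COROLLARY 2.** *Suppose Assumptions 1 and 2 hold, $\varepsilon_n=bn^{-1/2}$ with $b>0$, and $w:[0,2]\to[0,\infty)$ is continuous and nondecreasing. Then*
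$$\lim_{c\to\infty}\liminf_{n\to\infty}\inf_T\sup_{Q\in N_n(\theta,c)}E_{Q^n}w[d^2(P_T^n,Q^n)]=K_0(b),$$
*and the same holds with $\limsup$ in place of $\liminf$.*

Proposition 2 below gives the order of $\omega_\theta$ in every model. The examples give its exact asymptotic value as $\varepsilon\to0$.

*Example 1.* Suppose $s_\theta$ is bounded, and let $S_\theta$ be the support of its distribution. Then
$$\omega_\theta(\varepsilon)\sim\tfrac12\varepsilon^2\operatorname{rad}S_\theta.$$
In particular, $\omega^2\sim\varepsilon^4/2$ for Cauchy location and $\omega^2\sim3\varepsilon^4/4$ for logistic location.

*Example 2.* For $P_\theta=N_k(\theta,I_k)$, the minimax risk (2.9) equals
$$\varepsilon_n^2+(1+o(1))\Big\{\frac k{4n}+\varepsilon_n^4\log\frac1{\varepsilon_n}\Big\}.$$

*Example 3.* For the univariate normal model with unknown mean and variance,
$$\omega^2(\varepsilon)\sim\tfrac12\varepsilon^4\log^2(1/\varepsilon).$$
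Suppose $n\omega^2(\varepsilon_n)\to\infty$. If $n^{1/2}(T_n-\theta)$ is tight under $P_\theta^n$, then
$$\liminf_{n\to\infty}\ \sigma_n^{-2}(\theta)\sup_{Q\in N_n(\theta,5)}E_{Q^n}L(T_n,Q)\ge4.\tag{2.10}$$
For the estimator of Theorem 2 this ratio is at most $1+o(1)$.

*Example 4.* Suppose $k=1$ and, after a change of sign if necessary, $s_\theta$ is bounded below and $P_\theta(s_\theta>t)\sim at^{-p}$ with $a>0$, $p>2$. Then
$$\omega_\theta(\varepsilon)\sim\frac{p}{2(p-1)}\Big(\frac{a(p-1)}{p-2}\Big)^{1/p}\Big(\frac{\varepsilon^2}2\Big)^{1-1/p}.$$
This covers the gamma location model with shape $p>4$, for which $a=(p-1)^p(p-2)^{p/2}/\Gamma(p+1)$.

At Beran's radius the model enters the minimax risk only through its dimension. At larger radii the extremes of the score matter as well. Example 3 shows that the optimal procedures can also change. None of the efficient estimators in Beran's attainability theorem is minimax there, and a minimax estimator has to give up root-$n$ consistency at the model.

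## 3. Ancillary results

Propositions 1 and 2 describe the loss and the sets (2.2). Proposition 3 is the basis of the lower bound, and Proposition 4 that of the upper bound. Proposition 5 is used for the examples.

Assumption 1 is in force throughout. Fix a compact $\Theta_1\subset\Theta$ whose interior contains $\Theta_0$. Constants $C$ and order symbols are uniform over $\Theta_1$. When $\theta$ is fixed we drop it from the notation and write $E$ for expectation under $P=P_\theta$.

We record three elementary facts. First, $d(P,M)$ is the distance between the vectors $(P^{1/2},0)$ and $(M^{1/2},(1-|M|)^{1/2})$, so the triangle inequality applies. Second, Assumption 1 and compactness give
$$C^{-1}\min(|\phi-\theta|,1)\le d(P_\phi,P_\theta)\le C|\phi-\theta|,\qquad\theta\in\Theta_1,\ \phi\in\Theta.\tag{3.1}$$
Third, $|s_\theta|^2$ is uniformly integrable under $P_\theta$, $\theta\in\Theta_1$. Indeed, $\|(|s_\theta|-a)_+v_\theta\|$ is a Lipschitz function of $(e_\theta,v_\theta)$, hence continuous in $\theta$. It decreases to zero as $a\to\infty$, and Dini's theorem applies.

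**PROPOSITION 1.** *Let $\theta\in\Theta_1$ and let $M$ be a subprobability. Put $h=d(P_\theta,M)$, $t=|\phi-\theta|$, $x=\Gamma_\theta(\phi-\theta)$ and $y=y_\theta(M)$. Then $|y|\le h$ and, for $h+t$ small,*
$$\Delta^2(M)=h^2-|y|^2+O(h|y|^2),\tag{3.2}$$
$$L(\phi,M)=|x-y|^2+O\big((h+t)(|x-y|^2+|y|^2)\big),\tag{3.3}$$
$$y_\phi(M)=y+\Gamma_\phi(\theta-\phi)+O((h+t)t).\tag{3.4}$$
*The infimum defining $\Delta(M)$ is attained, and every minimizer is within $Ch$ of $\theta$.*

PROOF. The components of $e_\theta$ are orthonormal and orthogonal to $v_\theta$, so $|y|\le h$. Since $v_\phi=v_\theta+x'e_\theta+O(|x|^2)$,
$$d^2(P_\phi,M)=h^2-|y|^2+|x-y|^2+O((h+t)|x|^2).$$
By (3.1), only the compact ball $t\le Ch$ matters in minimizing the left side. Taking $x=y$ gives the upper bound in (3.2). The inequality $|x|^2\le2|x-y|^2+2|y|^2$ gives the lower bound, and then (3.3). Finally, (3.4) follows from
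$$y_\phi(M)=y+\langle e_\phi-e_\theta,M^{1/2}-v_\theta\rangle+\langle e_\phi,v_\theta-v_\phi\rangle.\qquad\square$$

For $0<\varepsilon\le1$, let $\lambda=\lambda_\theta(\varepsilon)$ be the least positive number such that
$$E[|s|^2;|s|>\lambda]\le\lambda^2\varepsilon^2.\tag{3.5}$$
Since $E|s|^2=k$, we have $\lambda\ge1/2$. By uniform integrability, $\lambda\varepsilon\to0$ uniformly as $\varepsilon\to0$. Define
$$W=\max(1,|s|/\lambda),\quad\psi=s/W,\quad\kappa=1-1/W,\quad d\nu=W^2dP,\quad F=\{|s|>\lambda\}.\tag{3.6}$$
Then $|\psi|\le\lambda$, $\kappa$ vanishes off $F$, $P(F)\le\nu(F)\le\varepsilon^2$, and $\|\nu^{1/2}-v\|\le\varepsilon$.

For a probability $G$ and $M\le G$, let $D=G+\nu-2\sqrt{M\nu}$, where $\sqrt{M\nu}$ is the measure whose density is the geometric mean of the two densities. The measure $D$ is nonnegative, and
$$|D|^{1/2}=\big(\|M^{1/2}-\nu^{1/2}\|^2+1-|M|\big)^{1/2}\le d(P,M)+\varepsilon.\tag{3.7}$$
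Because $e=\psi\nu^{1/2}$ and $v=(1-\kappa)\nu^{1/2}$, we have the exact identities
$$2y(M)=G\psi+\nu\psi-D\psi,\tag{3.8}$$
$$d^2(P,M)=1-\nu(1-\kappa)+G\kappa+D(1-\kappa).\tag{3.9}$$

**PROPOSITION 2.** (i) *For $0<\varepsilon\le1$,*
$$\lambda\varepsilon^2/(12k)\le\omega(\varepsilon)\le2\lambda\varepsilon^2.$$
*In particular, $\varepsilon^2/(24k)\le\omega_\theta(\varepsilon)=o(\varepsilon)$ uniformly on $\Theta_1$.*

(ii) *For every $G$ and $0<\alpha\le1$ there is a $G'$ with $\alpha B(G,\varepsilon)\subset B(G',\alpha^{1/2}\varepsilon)$. Hence $\omega(a\varepsilon)\le a^2\omega(\varepsilon)$ for $a\ge1$.*

(iii) *Let $\theta,\phi\in\Theta_1$ and $t=|\phi-\theta|=O(\varepsilon)$, with $\varepsilon$ small. Each $B_\phi(G,\varepsilon)$ lies within distance $C(t/\varepsilon)\omega_\theta(\varepsilon)$ of a translate of some $B_\theta(G',\varepsilon)$. Hence $\omega_\phi(\varepsilon)\le(1+Ct/\varepsilon)\omega_\theta(\varepsilon)$.*

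PROOF. (i) The upper bound follows from (3.7) and (3.8).

By minimality of $\lambda$, $E[|s|^2;|s|\ge\lambda]\ge\lambda^2\varepsilon^2$. So there are a signed coordinate $z=\pm s_i$ and a set $A$ such that $z\ge\lambda/\sqrt k$ on $A$ and $E[z^2;A]\ge\lambda^2\varepsilon^2/(2k^2)$. Let $\xi$ be the multiple of $z1_A$ for which $Ez\xi=\lambda\varepsilon^2/(4k)$. Then $E\xi\le\varepsilon^2/4$ and $E\xi^2\le\varepsilon^2/8$, so $\Lambda^2=E(1+\xi)^2\le1+\varepsilon^2$. Take $g=(1+\xi)/\Lambda$. Both $f=g$ and $f=1/\Lambda$ are admissible in (2.3), and the two resulting points are at least $\lambda\varepsilon^2/(4\sqrt2\,k)$ apart.

(ii) In (2.3), replace $f$ by $1-\alpha+\alpha f$ and $g$ by $1-\alpha+\alpha g$. The latter has norm at most one in $L_2(P)$, and normalizing it only enlarges the set.

(iii) By (3.4) and the triangle inequality, $B_\phi(G,\varepsilon)$ lies within $C\varepsilon t$ of a translate of $B=B_\theta(G,\varepsilon+Ct)$. The set $B$ lies within $(1-\alpha)\operatorname{rad}B$ of a translate of $\alpha B$. Take $\alpha=(1+Ct/\varepsilon)^{-2}$, apply (ii), and use $\varepsilon^2\le C\omega_\theta(\varepsilon)$. $\square$

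We shall also use a continuity property of $\Phi_n$. The function $(x,\tau)\mapsto E\,u(|x+\tau Z|^2)$ is continuous, and it is a nondecreasing function of $|x|$. Hence the infimum in the definition of $\Phi_n$ may be restricted to any ball containing the support of $\pi$.

Let $r(\gamma)$ denote any quantity which tends to zero with $\gamma$, uniformly in $n$ and $\theta$. Suppose $\sigma\ge1/(2\sqrt n)$, $\operatorname{rad}B\le4\sigma$, $|\sigma'/\sigma-1|\le\gamma$, and $B$ lies within $\gamma\sigma$ of a translate of $B'$. Moving the atoms of $\pi$ and using uniform continuity on compact sets gives
$$\Phi_n(B,\sigma)\le\Phi_n(B',\sigma')+r(\gamma).\tag{3.10}$$
The same remarks show that $K_n$ is bounded. By Proposition 2(iii),
$$\sigma_n(\phi)/\sigma_n(\theta)\to1,\qquad K_n(\phi)-K_n(\theta)\to0\qquad\text{if }|\phi-\theta|=o(\varepsilon_n).\tag{3.11}$$

**PROPOSITION 3.** *Suppose Assumption 2 holds, $G$ is a probability, and $M\le G$. Let $\mathscr Q(M)$ be the set of probabilities $Q$ such that $d(P_\phi,Q)=d(P_\phi,M)$ for all $\phi$. For every $n$, every estimator $T$ and every bounded measurable $\ell$,*
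$$\sup_{Q\in\mathscr Q(M)}E_{Q^n}\ell(T)\ge E_{G^n}\ell(T).$$

PROOF. Assume $|M|<1$, since otherwise $M=G$. Draw $Y_1,\dots,Y_J$ independently from $(G-M)/(1-|M|)$, and put
$$Q_Y=M+(1-|M|)J^{-1}\sum_j\delta_{Y_j}.$$
This measure agrees with $M$ off a finite set, so it belongs to $\mathscr Q(M)$.

An observation from the second component of $Q_Y$ is obtained by choosing an index $j$ at random. Among $n$ observations, an index is repeated with probability at most $n^2/J$. Replacing the repetitions by fresh draws produces a sample from $G^n$. The mixture of the laws $Q_Y^n$ is therefore within $n^2/J$ of $G^n$ in total variation. Let $J\to\infty$. $\square$

The next result shows that, in estimating $y(Q)$, one loses little by knowing only $Q\psi$ and a rough histogram of $Q$. The number of cells does not depend on $\varepsilon$.

Fix $0<\gamma\le1$. Partition $\mathscr X$ according to the value of $s$ into cells $A$, each contained in $F$ or in its complement, on which $\psi/\lambda$ and $\kappa$ oscillate by at most $\gamma$. The number of cells can be bounded in terms of $k$ and $\gamma$. After changing $s$ on a $P$-null set, we may assume that every cell has $P(A)>0$. For a probability vector $q=(q_A)$, put
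$$G_q=\sum_Aq_A\,\nu(\,\cdot\cap A)/\nu(A).$$

**PROPOSITION 4.** *Suppose $Q$ is a probability with*
$$d(P,Q)\le(1+\gamma)\varepsilon,\qquad\sum_A\big(q_A^{1/2}-Q(A)^{1/2}\big)^2\le\gamma^2\varepsilon^2.\tag{3.12}$$
*Then there is a point $b\in B(G_q,(1+33\gamma)\varepsilon)$ such that*
$$\big|y(Q)-b-\tfrac12(Q\psi-G_q\psi)\big|\le16\gamma\lambda\varepsilon^2\le192k\gamma\,\omega(\varepsilon).$$

PROOF. Let $a_A=\sqrt{Q\nu}(A)/\{Q(A)\nu(A)\}^{1/2}$, with $a_A=0$ if $Q(A)=0$. By the Cauchy–Schwarz inequality, $0\le a_A\le1$. Let $M$ equal $a_A^2G_q$ on each cell $A$. Let $D$ and $D'$ be the measures in (3.7) for the pairs $Q\le Q$ and $M\le G_q$. Then
$$D(A)=Q(A)+\nu(A)-2a_A\{Q(A)\nu(A)\}^{1/2},$$
and $D'(A)$ is the same expression with $q_A$ in place of $Q(A)$. The law of cosines and the triangle inequality in the plane give
$$|D(A)^{1/2}-D'(A)^{1/2}|\le|Q(A)^{1/2}-q_A^{1/2}|.$$
By (3.7), $|D|^{1/2}\le3\varepsilon$. Hence $|D'|^{1/2}\le4\varepsilon$ and $\sum_A|D(A)-D'(A)|\le7\gamma\varepsilon^2$.

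It follows that, for any scalar or vector function $z$ with $|z|\le1$ and oscillation at most $\gamma$ on each cell,
$$|Dz-D'z|\le(9+16+7)\gamma\varepsilon^2=32\gamma\varepsilon^2.\tag{3.13}$$
Also $Q(F)^{1/2}\le P(F)^{1/2}+d(P,Q)\le3\varepsilon$. The same argument, applied to the restrictions of $Q$ and $G_q$ to $F$, therefore gives $|Q\kappa-G_q\kappa|\le32\gamma\varepsilon^2$.

Now (3.9) yields
$$d^2(P,M)\le d^2(P,Q)+64\gamma\varepsilon^2\le(1+33\gamma)^2\varepsilon^2.$$
Take $b=y(M)$, and apply (3.8) and (3.13) with $z=\psi/\lambda$. $\square$

**PROPOSITION 5.** *Let $0<\varepsilon\le1$. For every compact convex $S\subset R^k$ containing $0$,*
$$\tfrac12\varepsilon^2\operatorname{rad}\{E[s\mid A]:P(A)\ge\varepsilon^2/2\}\le\omega(\varepsilon)\le\tfrac12\varepsilon^2\operatorname{rad}S+\varepsilon\{E\operatorname{dist}^2(s,S)\}^{1/2}.\tag{3.14}$$
*If $k=1$, then*
$$2\omega(\varepsilon)=\inf_{\alpha,\beta\ge0}\Big\{\big\|(\alpha+s)_++(\beta-s)_+\big\|_{L_2(P)}-(\alpha+\beta)(1-\varepsilon^2/2)\Big\}.\tag{3.15}$$

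PROOF. For the lower bound in (3.14), take $g=1$ and $f=1-\varepsilon^21_A/(2P(A))$.

For the upper bound, we may assume $Eg^2=1$. Let $\bar s$ be the projection of $s$ onto $S$. Up to a term not depending on $f$,
$$Esf=-\tfrac12E[\bar s(g^2+1-2f)]+E[(s-\bar s)(f-1)].$$
The weight $g^2+1-2f$ is nonnegative and has mean at most $\varepsilon^2$. So the first expectation lies in $\varepsilon^2S$. For the second, use $E(f-1)^2\le\varepsilon^2$.

When $k=1$, $2\omega$ is the supremum of $Es(f_1-f_0)$ over the convex set $\{0\le f_0,f_1\le g,\ Eg^2\le1\}$, subject to the two linear constraints $Ef_i\ge1-\varepsilon^2/2$. These hold strictly at $f_0=f_1=g=1$, so Lagrange duality applies. The supremum of $E[(\alpha+s)f_1+(\beta-s)f_0]$ over the convex set is the norm in (3.15). $\square$

## 4. Proofs of the main results

We abbreviate $\varepsilon=\varepsilon_n$ and $\sigma=\sigma_n(\theta)$. By Assumption 3 and Proposition 2,
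$$n^{-1/2}\le2\sigma,\qquad\varepsilon^2=O(\sigma),\qquad\sigma=O(\varepsilon).$$
The last part of the first proof is the classical Bayes argument of Hájek (1972) and Le Cam (1972).

PROOF OF THEOREM 1. Let $\theta=\theta_n$ be any sequence in $\Theta_0$. Replacing $u(x)$ by $u(\min(x,x_0))$ lowers the risk. It changes $K_n$ by an amount that tends to zero, uniformly, as $x_0\to\infty$. So assume that $u$ is eventually constant.

Fix $0<\gamma<1$. Choose $G$ and $\pi$ nearly optimal in (2.6), apply Proposition 2(ii) with $\alpha=1-\gamma$, and move the atoms of $\pi$ to a $\gamma\sigma$-net of its support. This yields functions $g,f_1,\dots,f_J$ and weights $p_j$, with $J$ bounded in terms of $k$ and $\gamma$, such that
$$Eg^2=1,\qquad0\le f_j\le g,\qquad Ef_j\ge1-(1-\gamma)\varepsilon^2/2.$$
The points $b_j=Esf_j$ satisfy $|b_j|\le\varepsilon$, $|b_j-b_1|\le2\sigma$, and
$$\inf_a\sum_jp_jE\,u\Big[\sigma^{-2}\Big|a-b_j+\frac Z{2\sqrt n}\Big|^2\Big]\ge K_n(\theta)-r(\gamma).\tag{4.1}$$

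We embed this configuration in a family which translates all the $b_j$ together. Let
$$A=\{\min_jf_j\ge1/2,\ |s|\le\varepsilon^{-1/2}\}.$$
Since $E(f_j-1)^2\le\varepsilon^2$, we have $P(A)\to1$. Put $\chi_0=(s-E[s\mid A])1_A$ and $\chi=(E\chi_0\chi_0')^{-1}\chi_0$. By construction and uniform integrability,
$$E\chi=0,\qquad Es\chi'=I_k,\qquad E|\chi-s|^2\to0,\qquad|\chi|\le C\varepsilon^{-1/2}.$$
Since $g-f_j\ge0$ has mean at most $\varepsilon^2/2$, for each $j$
$$E\chi g=b_j+E\chi(g-f_j)+E(\chi-s)(f_j-1)=b_j+o(\varepsilon).$$

Fix $\rho>1$. For $|z|\le\rho$, put $\tau=n^{-1/2}z-b_1=O(\varepsilon)$, and define
$$dG_z=\Lambda_z^{-2}(g+\tau'\chi)^2dP,\qquad dM_{z,j}=\Lambda_z^{-2}(f_j+\tau'\chi)^2dP.$$
The constant $\Lambda_z$ makes $G_z$ a probability, so that for each $j$
$$\Lambda_z^2=1+2\tau'b_j+|\tau|^2+o(\varepsilon^2).$$
For large $n$, $|\tau'\chi|\le1/4$, and $\chi$ vanishes off $A$. Hence $0\le f_j+\tau'\chi\le g+\tau'\chi$ and $M_{z,j}\le G_z$. Moreover,
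$$d^2(P,M_{z,j})=2-2Ef_j/\Lambda_z=O(\varepsilon^2),\qquad y(M_{z,j})=(b_j+\tau)/\Lambda_z.$$
By (3.2), for large $n$,
$$\Delta^2(M_{z,j})=2-2Ef_j-|b_j|^2+o(\varepsilon^2)<\varepsilon^2.$$

Multiply $M_{z,j}^{1/2}$ by the constant in $[1-\varepsilon^2/2,1]$ that makes $\Delta(M_{z,j})=\varepsilon$, and keep the same notation. Then $d(P,M_{z,j})$ is still $O(\varepsilon)$, and
$$y(M_{z,j})=n^{-1/2}z+b_j-b_1+o(\sigma).$$
By (3.3), $\mathscr Q(M_{z,j})\subset N_n^\circ(\theta,c)$ for $c=(2\rho+4)^2$ and large $n$.

Uniformly in $\phi\in\Theta$, $z$ and $j$,
$$u[L(\phi,M_{z,j})/\sigma^2]\ge u\big[\sigma^{-2}|\Gamma_\theta(\phi-\theta)-n^{-1/2}z-b_j+b_1|^2\big]-o(1).\tag{4.2}$$
Indeed, if $d(P_\phi,P)$ exceeds a sufficiently large multiple of $\varepsilon$, the left side equals $\sup u$. For the remaining $\phi$, use (3.1) and (3.3).

Given an estimator $T$, set $X=n^{1/2}\Gamma_\theta(T-\theta)$ and
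$$\ell_n(x)=\sum_jp_j\,u\big[\sigma^{-2}|n^{-1/2}x-b_j+b_1|^2\big].$$
Let $\operatorname{vol}(\rho)$ be the volume of a ball of radius $\rho$. Proposition 3 and (4.2), averaged over $j$ and $z$, give
$$\sup_{Q\in N_n^\circ(\theta,c)}R_n(T,Q;\theta)\ge\frac1{\operatorname{vol}(\rho)}\int_{|z|\le\rho}E_{G_z^n}\ell_n(X-z)\,dz-o(1).\tag{4.3}$$

Let $\zeta=\chi/(g-b_1'\chi)$ on $A$ and $\zeta=0$ elsewhere. Then $dG_z/dG_0$ is proportional to $(1+n^{-1/2}z'\zeta)^2$. Also $G_0\zeta\to0$, $G_0\zeta\zeta'\to I_k$, and $\sup|\zeta|=O(n^{1/4})$. Taylor expansion and Lindeberg's theorem show that, under $G_0^n$,
$$\log\frac{dG_z^n}{dG_0^n}=2z'Z_n-2|z|^2+o_p(1),\qquad Z_n=n^{-1/2}\sum_i\{\zeta(x_i)-G_0\zeta\}\Rightarrow Z.$$

Put $\rho'=2(\rho-\sqrt\rho)$. By bounded convergence, the average in (4.3) is at least
$$\frac1{\operatorname{vol}(\rho)}E_{G_0^n}\Big[1\{|Z_n|\le\rho'\}\,e^{|Z_n|^2/2}\int_{|z|\le\rho}\ell_n(X-z)\,e^{-2|z-Z_n/2|^2}dz\Big]-o(1),$$
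uniformly in $T$. When $|Z_n|\le\rho'$, (4.1) bounds the inner integral from below by
$$(\pi/2)^{k/2}\big\{K_n(\theta)-r(\gamma)-(\sup u)\Pr(|Z|>2\sqrt\rho)\big\}.$$
The expectation of the remaining factor tends to $(2\pi)^{-k/2}\operatorname{vol}(\rho')$. The left side of (4.3) is therefore at least
$$(1-\rho^{-1/2})^k\big\{K_n(\theta)-r(\gamma)-(\sup u)\Pr(|Z|>2\sqrt\rho)\big\}-o(1).$$
Let $n\to\infty$, then $\rho\to\infty$, and finally $\gamma\to0$. $\square$

PROOF OF THEOREM 2. Fix $0<\gamma\le1/33$. We construct estimators for which the left side of (2.8) is at most $r(\gamma)$ for every $c$, with $r$ not depending on $c$. A diagonal choice of $\gamma$ and $c$ then proves the theorem. Order symbols below may depend on $\gamma$ and $c$. They are uniform in $\theta\in\Theta_0$ and $Q\in N_n(\theta,c)$.

We may assume that $n\varepsilon^2\to\infty$, so that $\sigma=o(\varepsilon)$. To see this, replace $\varepsilon_n$ by $\max(\varepsilon_n,l_nn^{-1/2})$, where $l_n\to\infty$ so slowly that $\sup_{\Theta_0}\omega_\theta(l_nn^{-1/2})=o(n^{-1/2})$. This enlarges the neighborhoods, multiplies $\sigma$ by $1+o(1)$, and changes $K_n$ by $o(1)$. The change in $\sigma$ affects the risk by $o(1)$, because all moments of $L(T_n,Q)/\sigma^2$ are shown below to be bounded. We now have
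$$d(P_\theta,Q)\le(1+o(1))\varepsilon,\qquad y_\theta(Q)=O(\sigma),$$
the second relation by (3.3).

Split the sample into three blocks of size $m=\lfloor\gamma n\rfloor$ and a fourth of size $n-3m$. Write $\mathbb P_i$ for the empirical measure of block $i$.

Suppose $\psi$ is built as in (3.6) at a point $\phi\in\Theta_1$ with $d(P_\phi,Q)=O(\varepsilon)$. Then
$$\|\psi Q^{1/2}-e_\phi\|=O(\lambda\varepsilon)\to0,\qquad|\psi|\le\lambda=o(n^{1/2}).\tag{4.4}$$
So the covariance of $\psi$ under $Q$ tends to $I_k$. By Lindeberg's theorem and Bernstein's inequality, $(\mathbb P_i-Q)\psi$, multiplied by the square root of the block size, is asymptotically standard normal with bounded moments of all orders. Both statements hold uniformly.

*A preliminary estimate.* We use the construction of Birgé (2006), which rests on the following fact (Le Cam (1986), Chapter 16; Birgé (2013)). There is a universal $a_0>0$ such that, for any two probabilities at Hellinger distance $\delta$, some test between the balls of radius $\delta/4$ about them has both error probabilities at most $\exp(-a_0m\delta^2)$ from $m$ observations.

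Take a maximal $\varepsilon$-separated subset of $\Theta_0$ in Hellinger distance, and test all its pairs on the first block. For a point $\phi$ of this set, let $H(\phi)$ be the largest distance to a point preferred to $\phi$, or zero if there is none. Let $\hat\theta_1$ minimize $H$.

Some point $\phi_*$ of the set is within $3\varepsilon$ of $Q$, and $d(P_{\hat\theta_1},P_{\phi_*})\le H(\phi_*)$. By (3.1), for $x\ge1$ at most $Cx^k$ points lie within $x\varepsilon$ of $\phi_*$. A union bound over shells gives
$$\Pr\{H(\phi_*)>x\varepsilon\}\le C\exp(-a_0mx^2\varepsilon^2/2),\qquad x\ge12.$$
Thus $d(P_{\hat\theta_1},Q)/\varepsilon$ has bounded moments of all orders. The event $\Omega_1=\{d(P_{\hat\theta_1},Q)\le15\varepsilon\}$ fails with probability at most $C\exp(-m\varepsilon^2/C)$.

*A first correction.* Build $\psi$ and $\nu$ at $\hat\theta_1$. Let $\hat y_1$ be the projection of $\frac12(\mathbb P_2\psi+\nu\psi)$ onto the ball of radius $15\varepsilon$ about $0$. Let $\hat\theta_2$ be $\hat\theta_1+\Gamma_{\hat\theta_1}^{-1}\hat y_1$, rounded to the lattice $n^{-1}\mathbb Z^k$. For large $n$ it lies in $\Theta_1$.

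On $\Omega_1$, (3.7), (3.8) and Proposition 2 give
$$|\hat y_1-y_{\hat\theta_1}(Q)|\le\tfrac12|(\mathbb P_2-Q)\psi|+O(\omega_\theta(\varepsilon)).$$
By (3.4), $y_{\hat\theta_1}(Q)=\Gamma_{\hat\theta_1}(\theta-\hat\theta_1)+O(\sigma)$ there. Therefore
$$E[|\hat\theta_2-\theta|^p;\Omega_1]=O(\sigma^p)\qquad\text{for every }p>0.\tag{4.5}$$

*The final estimate.* Now build $\psi$, $\nu$ and the partition of Proposition 4 at $\hat\theta_2$. Put
$$q_A=\mathbb P_3(A),\qquad\hat\sigma=\sigma_n(\hat\theta_2),\qquad\hat B=B_{\hat\theta_2}(G_q,(1+33\gamma)\varepsilon).$$
If $\hat B$ is empty, set $V=0$. Otherwise $\operatorname{rad}\hat B\le4\hat\sigma$ by Proposition 2(ii). Apply the minimax theorem for finite games to $\gamma\hat\sigma$-nets of $\hat B$ and of its smallest enclosing ball. It provides a random point $V$ of that ball, drawn independently of the fourth block, such that
$$\sup_{b\in\hat B}E\,u\Big[\hat\sigma^{-2}\Big|V-b+\frac Z{2\sqrt n}\Big|^2\Big]\le\Phi_n(\hat B,\hat\sigma)+r(\gamma)\le K_n(\hat\theta_2)+r(\gamma).\tag{4.6}$$
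The expectation is over independent $V$ and $Z$. The last inequality uses Proposition 2(ii) and (3.10). If $u$ is convex, Jensen's inequality allows $V$ to be replaced by its mean. Since $(\hat\theta_1,\hat\theta_2,q)$ takes finitely many values, all these choices are measurable.

Let $\hat y$ be the projection of $V+\frac12(\mathbb P_4\psi-G_q\psi)$ onto the ball of radius $2\varepsilon$ about $0$. The estimator is
$$T_n=\hat\theta_2+\Gamma_{\hat\theta_2}^{-1}\hat y.$$

*Its risk.* Let $\Omega$ be the event that $\Omega_1$ occurs and (3.12) holds at $\hat\theta_2$. For a binomial proportion, the inequality of Okamoto (1958) gives
$$\Pr\{|q_A^{1/2}-Q(A)^{1/2}|>x\}\le2e^{-mx^2}.$$
Combine this with (4.5), Markov's inequality, and $(n\varepsilon^2)^{-1/2}\le2\sigma/\varepsilon$. The result is $\Pr(\Omega^c)=O((\sigma/\varepsilon)^p)$ for every $p$.

Always $|T_n-\hat\theta_1|=O(\varepsilon)$, so $L(T_n,Q)/\varepsilon^2$ has bounded moments. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(1)$ to every moment of $L(T_n,Q)/\sigma^2$, and hence to the risk.

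On $\Omega$, put $y=y_{\hat\theta_2}(Q)$ and $\xi=\frac12(\mathbb P_4-Q)\psi$. Then $|y|\le2\varepsilon$. Proposition 4 supplies $b\in\hat B$, determined by $Q$, $\hat\theta_2$ and $q$, with
$$|\hat y-y|\le|V-b+\xi|+192k\gamma\hat\sigma.$$
By (3.3), applied at $\hat\theta_2$,
$$L(T_n,Q)\le(1+O(\varepsilon))\big(|V-b+\xi|+192k\gamma\hat\sigma\big)^2+O(\varepsilon)|y|^2.\tag{4.7}$$
Here $|V-b|\le8\hat\sigma$. Also $\hat\sigma=O(\sigma)$ by Proposition 2(iii), and $|y|=O(\sigma+|\hat\theta_2-\theta|)$ by (3.4). By (4.4) and (4.5), the right side of (4.7) divided by $\sigma^2$ has bounded moments of all orders on $\Omega$, and its last term tends to zero in probability.

By (4.5) and (3.11), $\hat\sigma/\sigma\to1$ and $K_n(\hat\theta_2)-K_n(\theta)\to0$ in probability. Conditionally on $V$ and the first three blocks, $2\sqrt n\,\xi$ converges in law to $(1-3\gamma)^{-1/2}Z$, uniformly on $\Omega$. Since $u$ is continuous, nondecreasing and polynomially bounded, (4.6) and (4.7) give
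$$R_n(T_n,Q;\theta)\le K_n(\theta)+r(\gamma)+o(1).\qquad\square$$

PROOF OF COROLLARY 1. For a bounded set $B$,
$$\sup_\pi\inf_a\int|a-b|^2\pi(db)=(\operatorname{rad}B)^2,$$
because the center of the smallest enclosing ball is a convex combination of points of $\bar B$ on the boundary of that ball. So $K_n=1$ for $u(x)=x$. Since $N_n=\bigcup_{\theta\in\Theta_0}N_n(\theta,0)$ and $d^2\le\varepsilon^2+L$ there, Theorem 2 gives both upper bounds.

For the lower bounds, fix $c\ge1$ and choose $\theta_n\in\Theta_0$ with $\sigma_n(\theta_n)\sim\sup_{\Theta_0}\sigma_n$. By Proposition 1, the best-fitting parameters of every $Q\in N_n(\theta,c)$ lie within $C\sqrt c\,\sigma_n(\theta)$ of $\theta$. Move $\theta_n$ toward the center of $\Theta_0$ by $2C\sqrt c\,\sigma_n(\theta_n)$, obtaining $\theta_n'$. Proposition 2(i) and (iii) give $\sigma_n(\theta_n')\sim\sigma_n(\theta_n)$. Thus $N_n^\circ(\theta_n',c)\subset N_n$ for large $n$. On this subset $d^2=\varepsilon^2+L$. Apply Theorem 1 and let $c\to\infty$. $\square$

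PROOF OF COROLLARY 2. Here $n\omega_\theta^2(\varepsilon_n)\to0$, so $n\sigma^2\to k/4$ and $K_n(\theta)\to E\,u(|Z|^2/k)$. Uniformly in $T$ and $Q$,
$$d^2(P_T^n,Q^n)=2-2\exp\{-nd^2(P_T,Q)/2\}+o(1).$$
Also $nd^2\le b^2+nL$ on $N_n(\theta,c)$, with equality on $N_n^\circ(\theta,c)$. Apply both theorems with $u(x)=w[2-2\exp(-b^2/2-kx/8)]$. $\square$

PROOF FOR EXAMPLE 1. In the upper bound of (3.14), let $S$ be the convex hull of $S_\theta$. In the lower bound, take $A=\{|s-z|<\delta\}$, with $z$ in a finite $\delta$-net of $S_\theta$. Let $\varepsilon\to0$ and then $\delta\to0$. The supports in the Cauchy and logistic models are $[-\sqrt2,\sqrt2]$ and $[-\sqrt3,\sqrt3]$. $\square$

PROOF FOR EXAMPLE 2. Here $s$ is standard normal. Let $S$ be the ball about $0$ of radius $\rho$, where $\rho^2=4(1+\delta)\log(1/\varepsilon)$. Then $E\operatorname{dist}^2(s,S)=o(\varepsilon^2)$. For the lower bound, use the two sets $\{\pm s_1>t\}$ of probability $\varepsilon^2/2$, for which $t^2\sim4\log(1/\varepsilon)$. Since $\delta>0$ is arbitrary, (3.14) gives $\omega\sim\varepsilon^2\{\log(1/\varepsilon)\}^{1/2}$. $\square$

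PROOF FOR EXAMPLE 3. Now $s=(z,(z^2-1)/\sqrt2)$ with $z$ standard normal. With $\rho$ as above, take $S=[-\rho,\rho]\times[-1,\rho^2/\sqrt2]$. For the lower bound, use the whole space and the set $A=\{|z|>t\}$ of probability $\varepsilon^2/2$. Then (3.14) gives $\omega\sim2^{-1/2}\varepsilon^2\log(1/\varepsilon)$.

Let $M$ be the restriction of $P$ to $A^c$. Then $d(P,M)=\varepsilon$ and $|y(M)|\sim2\omega\sim2\sigma$. By (3.3), $\mathscr Q(M)\subset N_n(\theta,5)$ for large $n$. Under $P^n$, tightness gives $T_n-\theta=o_p(\sigma)$, so $L(T_n,M)/\sigma^2\to4$ in probability. Proposition 3 with $G=P$ yields (2.10). $\square$

PROOF FOR EXAMPLE 4. Put $l=\alpha+\beta$ and $Y=\operatorname{dist}(s,[-\alpha,\beta])$. The expression in braces in (3.15) equals
$$\|l+Y\|_{L_2(P)}-l+l\varepsilon^2/2.$$
Always $Y\ge(s-l)_+$, so the expression stays away from zero when $l$ is bounded. For a fixed large $\alpha$, $Y=(s-l+\alpha)_+$. With either of these two functions as $Y$, as $l\to\infty$,
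$$\|l+Y\|_{L_2(P)}-l\sim EY+\frac{EY^2}{2l}\sim\frac{a\,l^{1-p}}{p-2}.$$
Minimizing $al^{1-p}/(p-2)+l\varepsilon^2/2$ gives the stated formula.

In the gamma model, $-s=(p-2)^{1/2}\{(p-1)/X-1\}$ with $X$ a gamma variable of shape $p$, which gives the value of $a$. For $p>4$ the root density has two square integrable derivatives on the line, so Assumption 1 holds. $\square$
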